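# On the Memory Complexity of Exact Unlearning for Graph Clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the memory needed to keep the clusters of a similarity graph correct while its records are withdrawn. The clusters are the connected components, as in single-linkage clustering. For $n$ items, randomized graph sketches use $n\,\mathrm{polylog}\,n$ bits and err with small probability. To our knowledge, it was open whether this error can be removed at a similar cost, either for unlearning or for connectivity in dynamic graph streams.

We show that it cannot. On datasets of polynomial size, exact unlearning needs $\Omega(n^2/\log^2 n)$ bits even to decide whether there is more than one cluster. Distinguishing one cluster from at least $k$ takes $\tilde\Theta(n^2/k)$ bits. When no record is repeated, we give an exact scheme with $\tilde O(n^{9/5})$ bits, and prove that $\Omega(n^{5/4})$ bits are necessary even for a single deletion request.

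## 1 Introduction

Learning systems are increasingly required to forget part of their training data on request. *Exact unlearning* asks that the answer after a deletion be the answer that retraining would give [6, 12]. A learner can always meet this requirement by keeping its dataset. The question is when a much smaller summary suffices [7, 11].

Clustering from pairwise similarities is a basic case. Each record says that two of $n$ items are similar, and several users may report the same pair. The clusters are the connected components of the resulting multigraph. Without deletions, a spanning forest is a sufficient summary. With deletions, the sketches of Ahn, Guha and McGregor [1] still recover the clusters from $\tilde O(n)$ bits.

These sketches are not exact. They can overlook the records that join two groups, and so report a split that retraining would not produce. The only error-free method we are aware of is to store the graph. The best lower bound we are aware of is $\Omega(n\log n)$, which already holds without deletions [23].

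This leaves two questions:

1. Can a clustering be unlearned exactly with much less memory than the graph occupies?
2. How much is saved if an approximate number of clusters is enough, or if the dataset is small?

We answer the first question in the negative and determine the cost of approximation, in both cases up to logarithmic factors. For small datasets we obtain polynomial improvements on both sides.

- On datasets of polynomial size, distinguishing one cluster from at least $k$ requires $\Omega(n^2/(k\log^2 n))$ bits. This holds for every randomized scheme that never reports a false split. A deterministic scheme with $\tilde O(n^2/k)$ bits matches it.
- On datasets with at most $D$ records, a deterministic scheme recovers all clusters with $\tilde O(nD^{2/5})$ bits. For simple graphs this is $\tilde O(n^{9/5})$.
- For simple graphs and a single deletion request, every exact scheme needs $\Omega(n^{5/4})$ bits.

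In streaming terms, deterministic connectivity has space complexity $\tilde\Theta(n^2)$ on multigraph streams of polynomial length with valid deletions. Near-linear space is impossible even for simple graphs.

Two variants of the problem have easy quadratic lower bounds. A deterministic scheme that outputs a spanning forest can be emptied one forest at a time, so it must remember the graph. A scheme that must tolerate the deletion of absent edges can test two graphs for equality. Neither argument applies here. The answer reveals no edge, and a reduction may delete only edges that it knows to be present.

The closest work on unlearning is by Cherapanamjeri et al. [7]. They bound the memory of realizability testing from below by the eluder dimension of the hypothesis class. For two-way clustering this dimension is at most $n$, so their bound is linear. Our main argument instead constructs two deletion histories with the same memory state, one of which retains at least as many copies of *every* edge across some cut. Emptying that cut in the other history is then a valid request in both. The argument applies beyond graphs, and gives nearly tight bounds for parity constraints of every fixed order.

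### 1.1 Preliminaries and Problem Setup

A dataset over a finite set of records is a vector $x$ of nonnegative integers, and its size is $\|x\|_1$. A request $u$ is *valid* if $0\le u\le x$, and it leaves the retained dataset $x-u$. As in [7, 11], a request lists the records to be deleted. Copies of a record are indistinguishable.

An *$m$-bit scheme* has a random seed $\rho$ and a state in $\{0,1\}^m$. On the initial dataset $x_0$ and requests $u_1,u_2,\ldots$, it computes

$$s_0=\mathsf{Learn}_\rho(x_0),\qquad (s_t,\mathrm{answer}_t)=\mathsf{Unlearn}_\rho(t,s_{t-1},u_t).$$

The seed is free of charge, and computation is unrestricted. Guarantees concern valid request sequences chosen independently of the seed. A streaming algorithm for insertions and valid deletions gives such a scheme.

A scheme is *exact* if its answers agree with retraining with probability one. The clusters are a function of the data, so exact unlearning in the distributional sense of [12] implies this condition. Our main lower bound needs less.

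**Definition 1 (Soundness).** A *test* is a pair of disjoint sets of datasets, called Yes and No. A scheme is *sound* for the test if, on every valid sequence, it accepts with probability at least $1/2$ when the retained dataset is in Yes, and with probability zero when it is in No.

There are countably many valid sequences. After discarding a null set of seeds, we may therefore assume that a sound scheme never accepts a No dataset and that an exact scheme never errs.

For clustering, the records are the unordered pairs from $[n]$. In the *$k$-cluster test*, Yes means at least $k$ components and No means one component. In the *realizability test* for a hypothesis class, the records are labeled examples. Yes means that some hypothesis fits all retained examples, and No means that none does.

The notation $\tilde O$ and $\tilde\Theta$ hides factors polylogarithmic in $n$ and the dataset size.

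### 1.2 Additional related works

Cao and Yang [6] unlearn by maintaining sums over the data, and Ginart et al. [12] study the running time of deletion for $k$-means. Ghazi et al. [11] formalize the memory cost of one request and name repeated requests as a further direction. Radić et al. [21] prove memorization bounds for approximate unlearning.

For graph streams, Nelson and Yu [19] show that randomized spanning forest computation needs $\Omega(n\log^3 n)$ bits. Fault-tolerant connectivity labels [15] can be deterministic, but there each deleted edge supplies a stored label. Several works reduce turnstile algorithms to linear sketches [2, 10, 13, 14]. Our proofs are direct and do not use these reductions.

We adapt several known techniques. Conditioning on informative coordinates follows the entropy argument of correlation rounding [22]. Its purpose here resembles that of Forster's normalization for sign rank [9]. The single-request lower bound uses the positivity method of Delsarte and Lovász [8, 16]. The scheme for small datasets combines the cancellation of internal edges from [1] with a split into dense and sparse cases, as in [4].

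## 2 A notion of balance for families of deletions

Let $\mathcal X$ be a set of $N$ records. Our hard instances end by deleting all remaining copies of a random subset of $\mathcal X$. We describe the subset by a vector $\chi\in\mathbb R^{\mathcal X}$, writing

$$S(\chi)=\{i\in\mathcal X:\chi_i\ge1\}.$$

**Definition 2 (Balance).** A random vector $\chi\in\mathbb R^{\mathcal X}$ is *$\tau$-balanced* if every fixed $a\in\mathbb R^{\mathcal X}$ with $\|a\|_2^2\le\tau$ and $\|a\|_\infty\le\tau$ satisfies

$$\mathbb P\big(\langle a,\chi\rangle>1/2\big)\le\frac1{10N}.$$

Independent uniform signs are $\Omega(1/\log N)$-balanced. Families with much less randomness can be almost as well balanced.

### 2.1 Examples

**Example 1 (Partitions).** Split $[n]$ into $V_1$ and $V_2$, of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and let $\mathcal X=V_1\times V_2$. Give each vertex an independent uniform color $c_v\in[k]$, and set

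$$\chi_{uv}=1-k\,\mathbf 1\{c_u=c_v\}.$$

Then $S(\chi)$ consists of the edges whose endpoints have different colors.

**Proposition 1.** *For $2\le k\le n/2$, this vector is $\tau$-balanced with $\tau=1/(6400\,k\ln^2 n)$.*

**Example 2 (Parity constraints).** Fix $r\ge2$. A hypothesis $z\in\{\pm1\}^n$ labels each $r$-element set $I\subseteq[n]$ by $\prod_{i\in I}z_i$. For $r=2$, this is two-way clustering with must-link and cannot-link constraints. The class is a restriction of the linear functions on $\mathbb F_2^n$, so its eluder dimension is at most $n$ [18, Proposition 2].

Fix labels $y_I\in\{\pm1\}$, and let $\mathcal X$ contain the $N=\binom nr$ examples $(I,y_I)$. For uniform $z$, set $\chi_I=-y_I\prod_{i\in I}z_i$. Then $S(\chi)$ consists of the examples on which $z$ errs.

**Proposition 2.** *For any labels, this vector is $\tau$-balanced with $\tau=1/(16\lceil\log_2(10N)\rceil^r)$.*

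Both propositions are proved in Appendix B.

## 3 Unlearning in Datasets of Polynomial Size

We first describe a simple deterministic scheme. We then state a general limitation on all schemes, which shows that this one is nearly optimal.

### 3.1 A scheme that finds the small clusters

The scheme uses the following consequence of sparse recovery. Section 5.3.1 derives it from [5].

**Lemma 1.** *For $1\le\kappa\le n$, there is a $0/1$ matrix $\Phi$ with $n$ rows and $O(\kappa\log(en/\kappa))$ columns such that:*

*(a) if $w,w'\ge0$, $w$ has at most $\kappa$ nonzero entries, and $\Phi^\top w=\Phi^\top w'$, then $w=w'$;*

*(b) for every $Q\subseteq[n]$ with $|Q|\le\kappa$, the column span of $\Phi$ contains a vector that is zero on $Q$ and positive elsewhere.*

Let $M$ be the adjacency matrix of the retained multigraph.

**Algorithm 1 (Small clusters).** Take $\Phi$ from Lemma 1 with $\kappa=\lfloor n/k\rfloor$.

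1. Store $M\Phi$, and subtract the contribution of each deleted record.
2. For each vertex, search for a nonnegative $\kappa$-sparse vector that matches its stored row. By Lemma 1(a), this recovers the neighborhoods of exactly those vertices with at most $\kappa$ distinct neighbors.
3. From these neighborhoods, list all components with at most $n/k$ vertices.
4. Return their number $\hat c$, increased by one if any vertex remains.

At most $k-1$ components have more than $n/k$ vertices. The true number $c$ of clusters therefore satisfies

$$\hat c\le c\le(k-1)\hat c.$$

Accepting when $\hat c>1$ solves the $k$-cluster test. On datasets of size at most $D$, the memory is $O((n^2/k)\log k\log D)$ bits.

### 3.2 Indistinguishable deletion histories

The next theorem assumes nothing about the answers of the scheme.

**Theorem 1.** *Let $\chi$ be $\tau$-balanced on a set $\mathcal X$ of $N$ records, with entries in $[-B,B]$ for a positive integer $B$. Put $T=2048B^2N^3$. Run an $m$-bit scheme on $T+1$ copies of every record, followed by $T$ independent uniform requests from $\{0,1\}^{\mathcal X}$. Let $x$ be the retained dataset, and draw $\chi$ independently of the seed and the requests.*

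*There is a set $F\subseteq\mathcal X$, determined by the seed and the requests, with $|F|\le2m/\tau$ and the following property. With probability at least $4/5$, some second sequence of $T$ requests from $\{0,1\}^{\mathcal X}$ leads to the same state under the same seed, and retains a dataset $x'$ with*

$$x'_i=x_i\quad(i\in F),\qquad x'_i\ge x_i+1\quad(i\in S(\chi)\setminus F).$$

The proof is in Section 5.1. To use the theorem, we append the *closing request*, which deletes $x_i$ copies of each $i\in S(\chi)$. It is valid after both histories and receives the same answer in both.

The first history now retains nothing from $S(\chi)$. The second retains every record outside $S(\chi)\cap F$. Records outside $S(\chi)$ survive because at most $T$ of their $T+1$ copies were deleted.

### 3.3 Memory complexity guarantees

**Theorem 2.** *Let $n$ be sufficiently large and $2\le k\le n/(20\ln n)$. Every sound scheme for the $k$-cluster test on datasets of size at most $n^{10}$ uses*

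$$\Omega\!\left(\frac{n^2}{k\log^2 n}\right)$$

*bits. Together with Algorithm 1, the optimal memory is $\tilde\Theta(n^2/k)$, for both sound and deterministic schemes.*

The case $k=2$ applies to every exact scheme that reports the clusters or their number. Allowing a polynomially small probability of a false split reduces the memory to $\tilde O(n)$ [1].

**Corollary 1.** *Fix $r\ge2$. For parity constraints of order $r$, sound realizability testing on datasets of size $O(n^{4r})$ requires $\Omega_r(n^r/\log^r n)$ bits.*

One counter per example uses $O_r(n^r\log n)$ bits, so this is also nearly tight. The eluder dimension stays at most $n$ for every $r$. Both results are proved in Section 5.2.

## 4 Unlearning in Small Datasets

Theorem 2 uses many copies of each record. We now show that repetition is necessary for a quadratic bound, although near-linear memory remains impossible without it.

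### 4.1 An exact scheme that tests every cut

A cut is *empty* if no retained edge crosses it. The empty cuts determine the clusters. We recognize heavy cuts by approximate counting and examine the others with linear tests.

For counting, we use merge-and-reduce [17] with the sparsifiers of [3]. This is a deterministic one-pass algorithm for an insertion-only stream of at most $D$ edges. It estimates every cut within a factor $1\pm\varepsilon$, using $n\varepsilon^{-2}\mathrm{polylog}(nD/\varepsilon)$ bits. For the linear tests we need one more object.

**Lemma 2.** *Let $K\ge1$ and $\kappa=\lceil4\sqrt K\rceil$. There is a family $\mathcal B$ of subsets of $[n]$, of total size $O(n\kappa\log n)$, with the following property. If a simple graph on $[n]$ has at most $K$ edges and no vertex cover of size at most $\kappa$, then some member of $\mathcal B$ induces exactly one of its edges.*

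**Algorithm 2 (Empty cuts).** Put $K=D^{4/5}$, $\kappa=\lceil4\sqrt K\rceil$ and $\varepsilon=K/(4D)$. If $\kappa\ge n$, store $M$. Otherwise take $\Phi$ and $\mathcal B$ from Lemmas 1 and 2, and maintain:

- cut estimates of accuracy $\varepsilon$ for the initial records and, separately, for the deleted records;
- the matrix $M\Phi$;
- the signed degrees $d_{W,u}=\sum_{v\in W}\mathrm{sign}(v-u)M_{uv}$, for $W\in\mathcal B$ and $u\in W$.

For $C\subseteq[n]$, let $P_C$ be the diagonal indicator matrix of $C$. Declare the cut $C$ empty if all three conditions hold:

1. The difference of its two estimates is at most $K/2$.
2. $\Phi^\top P_C(M\Phi)-(M\Phi)^\top P_C\Phi=0$.
3. $\sum_{u\in W\cap C}d_{W,u}=0$ for every $W\in\mathcal B$.

### 4.2 Memory guarantees

**Theorem 3.** *On datasets of size at most $D$, Algorithm 2 recovers the clusters exactly after any number of requests, using $\tilde O(nD^{2/5})$ bits.*

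The proof is in Section 5.3. The scheme also handles insertions, with $D$ bounding the total number of inserted records. It examines every cut, so we make no claim of computational efficiency.

### 4.3 A lower bound for a single request

**Theorem 4.** *Every exact scheme for the $2$-cluster test uses $\Omega(n^{5/4})$ bits, even if the initial graph is simple and there is only one request.*

This is the one-request protocol of [7, 11]. The proof is independent of Theorem 1 and appears in Appendix A.

## 5 Proofs

### 5.1 Proof of Theorem 1

Encode a request by $U\in\{\pm1\}^{\mathcal X}$, where $U_i=-1$ deletes one copy of record $i$. For uniform $U$, a map $g:\{\pm1\}^{\mathcal X}\to\{0,1\}^m$ and a set $F\subseteq\mathcal X$, define

$$\mu=\mathbb E[U\mid g(U),U_F],\qquad J(g,F)=\mathbb E[\mu\mu^\top].$$

We need two lemmas. The first says that revealing a few coordinates makes all other rows of $J$ small on average.

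**Lemma 3.** *For any maps $g_1,\ldots,g_T$ into $\{0,1\}^m$, there is a set $F$ with $|F|\le2m/\tau$ such that, for every $i\notin F$, the $i$-th row $a_i$ of $\frac1T\sum_tJ(g_t,F)$ satisfies $\|a_i\|_2^2\le\tau$ and $\|a_i\|_\infty\le\tau$.*

The second moves a request slightly in a chosen direction without changing the next state. Put $\Lambda=2BN$, so that $T=512\Lambda^2N$.

**Lemma 4.** *For any $g$, $F$ and fixed $\chi\in[-B,B]^{\mathcal X}$, a uniform $U$ can be coupled with a sign vector $U'$ so that $g(U')=g(U)$, $U'_F=U_F$, and*

$$\mathbb E[U'-U]=\frac{(I-J(g,F))\chi}{\Lambda}.$$

We prove the theorem first and the lemmas afterwards.

Let $U_1,\ldots,U_T$ encode the random requests, and let $s_0,\ldots,s_T$ be the states. Let $g_t$ map an encoded request to the state it produces from $s_{t-1}$ at time $t$. Apply Lemma 3 to $g_1,\ldots,g_T$ to obtain $F$ and the rows $a_i$. These objects are independent of $\chi$. By balance and a union bound, with probability at least $9/10$,

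$$\langle a_i,\chi\rangle\le1/2\qquad\text{for all }i\notin F.\tag{1}$$

The set $F$ depends on the whole run, so we construct a second history for every possible set. For each fixed $E\subseteq\mathcal X$, draw $U_t^E$ from $U_t$ by Lemma 4, with parameters $g_t,E,\chi$ and fresh randomness.

Condition on the seed and $\chi$. Given the first $t-1$ rounds, $g_t$ is fixed and $U_t$ is uniform. Thus $U_t^E-U_t$ has conditional mean $(I-J(g_t,E))\chi/\Lambda$, and its entries lie in $[-2,2]$. By the Azuma–Hoeffding inequality, for each $E$ and $i$, the bound

$$\sum_{t=1}^T(U_t^E-U_t)_i\ \ge\ \frac1\Lambda\sum_{t=1}^T\big((I-J(g_t,E))\chi\big)_i-\frac{T}{4\Lambda}\tag{2}$$

fails with probability at most $\exp(-T/(128\Lambda^2))=e^{-4N}$. Since $N2^Ne^{-4N}<1/10$, it holds for all $E$ and $i$ with probability at least $9/10$.

Suppose both events occur, and use $U_1^F,\ldots,U_T^F$ as the second history. Since $g_t(U_t^F)=g_t(U_t)=s_t$, induction shows that it passes through the same states. Its retained dataset satisfies

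$$x'-x=\frac12\sum_{t=1}^T(U_t^F-U_t).$$

This vector vanishes on $F$. For $i\in S(\chi)\setminus F$, inequalities (1) and (2) give

$$2(x'_i-x_i)\ge\frac T\Lambda\Big(\chi_i-\langle a_i,\chi\rangle-\frac14\Big)\ge\frac T{4\Lambda}>0.$$

As $x'_i-x_i$ is an integer, it is at least one. ∎

#### 5.1.1 Proof of Lemma 3

Write $\bar J(F)=\frac1T\sum_tJ(g_t,F)$. With mutual information in nats, define

$$\Psi(F)=\frac1T\sum_{t=1}^T\mathrm I(U_F;g_t(U)).$$

Then $0\le\Psi(F)\le m\ln2$. For $i\notin F$, the chain rule and the independence of $U_i$ from $U_F$ give

$$\Psi(F\cup\{i\})-\Psi(F)=\frac1T\sum_{t=1}^T\mathrm I\big(U_i;\,g_t(U),U_F\big)\ge\frac12\bar J(F)_{ii}.$$

The last step is Pinsker's inequality: a sign with mean $\mu_i$ has divergence at least $\mu_i^2/2$ from a uniform sign.

Start with $F=\varnothing$. While some $i\notin F$ has $\bar J(F)_{ii}>\tau$, add it to $F$. Each addition increases $\Psi$ by more than $\tau/2$, so the process ends with $|F|\le2m/\tau$.

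Let $\bar J$ be the final matrix. By Jensen's inequality, $0\preceq J(g_t,F)\preceq\mathbb E[UU^\top]=I$. Hence $\bar J^2\preceq\bar J$, and for $i\notin F$,

$$\|a_i\|_2^2=(\bar J^2)_{ii}\le\bar J_{ii}\le\tau.$$

For $j\notin F$, we have $|\bar J_{ij}|\le(\bar J_{ii}\bar J_{jj})^{1/2}\le\tau$. For $j\in F$, we have $\mu_j=U_j$, so $\mathbb E[\mu_i\mu_j]=\mathbb E[U_iU_j]=0$. Therefore $\|a_i\|_\infty\le\tau$. ∎

#### 5.1.2 Proof of Lemma 4

Let $\nu$ be the conditional law of $U$ given $(g(U),U_F)$. It has mean $\mu$ and some covariance $\Sigma$. Draw $U'$ from

$$\nu'(w)=\nu(w)\left(1+\frac{\langle w-\mu,\chi\rangle}{\Lambda}\right).$$

These weights are nonnegative because $|\langle w-\mu,\chi\rangle|\le2BN=\Lambda$. They sum to one because $\mu$ is the mean of $\nu$. The support of $\nu'$ lies in that of $\nu$, so $g(U')=g(U)$ and $U'_F=U_F$.

The mean of $\nu'$ is $\mu+\Sigma\chi/\Lambda$. Finally, $\mathbb E\mu=\mathbb EU=0$, and the law of total covariance gives $\mathbb E\Sigma=I-J(g,F)$. ∎

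### 5.2 Proofs of Theorem 2 and Corollary 1

**Theorem 2.** Use Example 1, with $B=k$ and $\tau$ from Proposition 1. Since $N\le n^2/4$, the initial dataset has size

$$(T+1)N\le2049k^2N^4\le n^{10}.$$

Suppose that a sound scheme has $m\le\tau N/4$. Then $|F|\le N/2$ in Theorem 1. Choose, as a function of $F$, a vertex $u^*\in V_1$ for which

$$V^*=\{v\in V_2:(u^*,v)\notin F\}$$

has at least $|V_2|/2\ge n/4$ elements. The coloring is independent of $F$. Hence every color appears in both $V_1$ and $V^*$, except with probability at most $2ke^{-n/(4k)}\le1/10$.

The first history and its closing request are independent of the seed. If every color appears, the resulting graph has at least $k$ components. So, with probability at least $1/2$, either some color is absent from the graph or the scheme accepts.

Since $1/2-1/10-1/5>0$, there is an outcome in which the scheme accepts, all colors appear in $V_1$ and $V^*$, and the second history of Theorem 1 exists. Consider that history after the closing request.

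Every edge of $\mathcal X$ within a color class survives. Each class meets both sides, so it is connected. Every edge from $u^*$ to $V^*$ also survives, and these edges reach all the classes. The scheme has therefore accepted a connected graph, which contradicts soundness. We conclude that

$$m>\tau N/4=\Omega\big(n^2/(k\log^2n)\big).\qquad∎$$

**Corollary 1.** Choose the labels in Example 2 so that every hypothesis errs on more than $N/4$ examples. By Hoeffding's inequality, uniform labels fail to do this with probability at most $2^ne^{-N/8}$, which is less than one for large $n$.

Apply Theorem 1 with $B=1$, so the dataset has size $O(N^4)$. Suppose $m\le\tau N/8$, which gives $|F|\le N/4$.

After the closing request, the first history is realizable by $z$, so the scheme accepts with probability at least $1/2$. With probability at least $4/5$, there is a second history that receives the same answer and retains every example outside $F$. No hypothesis fits all those examples. The two events intersect, contradicting soundness. Proposition 2 now gives the bound. ∎

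### 5.3 Proof of Theorem 3

If $\kappa\ge n$, storing $M$ takes $\tilde O(n\kappa)$ bits. Otherwise, the estimates take $\tilde O(nD^2/K^2)$ bits and the counters take $\tilde O(n\kappa)$ bits. Each of these is $\tilde O(nD^{2/5})$.

For correctness, fix a cut $C$ and put $Y=P_CM-MP_C$, so that

$$Y_{uv}=(\mathbf 1_C(u)-\mathbf 1_C(v))M_{uv}.$$

Condition 2 says that $\Phi^\top Y\Phi=0$. In condition 3, edges inside $W\cap C$ cancel, leaving a signed sum of the multiplicities of crossing edges inside $W$. The difference in condition 1 is within $2\varepsilon D=K/2$ of the true cut size. An empty cut therefore satisfies all three conditions.

Now suppose a nonempty cut satisfies condition 1. Its distinct crossing edges form a simple graph $G$ with between $1$ and $K$ edges.

**Case I: $G$ has a vertex cover of size at most $\kappa$.** Let $Q$ be a minimum vertex cover, and pick $v_0\in Q$. By Lemma 1(b), the column span of $\Phi$ contains nonnegative vectors $q$ and $q'$ whose zero sets are $Q$ and $Q\setminus\{v_0\}$, respectively. Every edge of $G$ meets $Q$, so

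$$q^\top Yq'=q'_{v_0}\sum_{u\notin Q}q_uY_{uv_0}.$$

The nonzero entries in column $v_0$ of $Y$ all have the same sign. By minimality, $v_0$ has a neighbor in $G$ outside $Q$. The sum is therefore nonzero, and condition 2 fails.

**Case II: $G$ has no such cover.** By Lemma 2, some $W\in\mathcal B$ induces exactly one edge of $G$. Its signed sum is nonzero, and condition 3 fails.

The algorithm thus identifies exactly the empty cuts. ∎

#### 5.3.1 Proof of Lemma 1

Berinde et al. [5] give a $0/1$ matrix $A$ with $n$ columns and $O(\kappa\log(en/\kappa))$ rows such that every $\kappa$-sparse $w$ is the unique minimizer of $\|w'\|_1$ subject to $Aw'=Aw$. For $\kappa$ comparable to $n$, the identity matrix suffices.

Let $\Phi^\top$ be $A$ with an all-ones row appended. Nonnegative vectors with the same measurements then have the same $\ell_1$ norm, which proves (a).

If (b) fails for $Q$, Stiemke's theorem of the alternative gives $z\in\ker\Phi^\top$ whose restriction to $[n]\setminus Q$ is nonnegative and nonzero. For small $\eta>0$, the vectors $\mathbf 1_Q$ and $\mathbf 1_Q+\eta z$ contradict (a). ∎

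#### 5.3.2 Proof of Lemma 2

Given such a graph, let $H$ be its set of vertices of degree greater than $\sqrt K$. Then $|H|\le2\sqrt K\le\kappa/2$. Let $E$ be the set of edges that avoid $H$, and put $j=|E|$. The set $H$ together with one endpoint of each edge of $E$ is a vertex cover, so $j>\kappa/2\ge|H|$.

Form $W$ by including each vertex independently with probability $\pi=1/(2\kappa)$. Condition on both endpoints of a given $e\in E$ being included. The probability that $W$ meets $H$ or induces another edge of $E$ is at most

$$2\sqrt K\,\pi+2\sqrt K\,\pi+K\pi^2\le\frac14+\frac14+\frac1{64}<\frac23.$$

The three terms account for $H$, edges adjacent to $e$, and edges disjoint from $e$. Summing over $e$, the set $W$ avoids $H$ and induces exactly one edge of $E$ with probability at least $j\pi^2/3$. This event depends only on $(H,E)$.

Take $\lceil15\pi^{-2}\ln n\rceil$ independent sets $W$. They all fail for a given pair $(H,E)$ with probability at most $n^{-5j}$. There are at most $(n+1)^j(n^2/2)^j\le n^{3j}$ pairs with $|E|=j$. The total failure probability is at most $\sum_{j\ge1}n^{-2j}\le1/3$.

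The expected total size of the sets is $O(n\kappa\log n)$. By Markov's inequality, it exceeds twice its expectation with probability at most $1/2$. A suitable family therefore exists. ∎

## 6 Conclusion and Discussions

On datasets of polynomial size, exact unlearning of a graph clustering needs as much memory as the graph, up to logarithmic factors. Distinguishing one cluster from at least $k$ saves a factor of about $k$ and no more. The near-linear memory of graph sketches therefore depends on their being allowed to report a false split.

For simple graphs under deletions, we have not determined the optimal exponent: it lies between $5/4$ and $9/5$. It also remains open how large the dataset must be before quadratic memory becomes necessary. Our results place that size between about $n^{5/2}$ and $O(n^8)$.

## References

[1] K. J. Ahn, S. Guha, A. McGregor. Analyzing graph structure via linear measurements. SODA, 2012.

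[2] Y. Ai, W. Hu, Y. Li, D. P. Woodruff. New characterizations in turnstile streams with applications. CCC, 2016.

[3] J. Batson, D. A. Spielman, N. Srivastava. Twice-Ramanujan sparsifiers. *SIAM J. Comput.*, 2012.

[4] O. Ben-Eliezer, T. Eden, K. Onak. Adversarially robust streaming via dense–sparse trade-offs. SOSA, 2022.

[5] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. Allerton, 2008.

[6] Y. Cao, J. Yang. Towards making systems forget with machine unlearning. IEEE S&P, 2015.

[7] Y. Cherapanamjeri, S. Garg, N. Rajaraman, A. Sekhari, A. Shetty. The space complexity of learning-unlearning algorithms. COLT, 2025.

[8] P. Delsarte. An algebraic approach to the association schemes of coding theory. *Philips Res. Rep. Suppl.*, 1973.

[9] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *JCSS*, 2002.

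[10] S. Ganguly. Lower bounds on frequency estimation of data streams. CSR, 2008.

[11] B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sekhari, C. Zhang. Ticketed learning–unlearning schemes. COLT, 2023.

[12] A. Ginart, M. Guan, G. Valiant, J. Zou. Making AI forget you: data deletion in machine learning. NeurIPS, 2019.

[13] J. Kallaugher, E. Price. Separations and equivalences between turnstile streaming and linear sketching. STOC, 2020.

[14] Y. Li, H. L. Nguyen, D. P. Woodruff. Turnstile streaming algorithms might as well be linear sketches. STOC, 2014.

[15] Y. Long, S. Pettie, T. Saranurak. Connectivity labeling schemes for edge and vertex faults via expander hierarchies. SODA, 2025.

[16] L. Lovász. On the Shannon capacity of a graph. *IEEE Trans. Inf. Theory*, 1979.

[17] A. McGregor. Graph stream algorithms: a survey. *SIGMOD Record*, 2014.

[18] W. Mou, Z. Wen, X. Chen. On the sample complexity of reinforcement learning with policy space generalization. arXiv preprint, 2020.

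[19] J. Nelson, H. Yu. Optimal lower bounds for distributed and streaming spanning forest computation. SODA, 2019.

[20] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[21] L. Radić, V. Singhal, A. Sanyal. Why forget-only unlearning needs memorization. arXiv:2610.10519, 2026.

[22] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[23] X. Sun, D. P. Woodruff. Tight bounds for graph problems in insertion streams. APPROX/RANDOM, 2015.

## Appendix

Appendix A proves the lower bound for a single request. Appendix B verifies the two examples of Section 2.1.

## A Proof of Theorem 4

Let $p=\lfloor(n-2)/2\rfloor$. Take disjoint sets $V_1,V_2$ of $p$ vertices and two further vertices $h_+,h_-$, called hubs. Join each hub to all of $V_1\cup V_2$. If a vertex remains, join it to $h_+$. Our datasets consist of these fixed edges and a set $G\subseteq\mathcal X=V_1\times V_2$. Put $N=p^2$.

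Fix a seed. By the pigeonhole principle, there is a family $\mathcal G$ of sets $G$ with a common state and a common cardinality such that

$$|\mathcal G|\ge2^{N-m}/(N+1).\tag{3}$$

**Forbidden pairs.** Assign signs $y\in\{\pm1\}^{V_1}$ and $z\in\{\pm1\}^{V_2}$, and put $\chi_{uv}=-y_uz_v$. Write $G\to_\chi G'$ if $G'$ arises from $G$ by adding only edges with $\chi=1$ and removing only edges with $\chi=-1$.

No two distinct members of $\mathcal G$ are related in this way. If they were, equal cardinalities would force $G'\setminus G\ne\varnothing$. Delete all edges of $G$ with $\chi=1$, together with the edges from each hub to vertices of the opposite sign. This request is valid for both datasets. It leaves the first with two components and the second connected, although the scheme gives them the same answer.

**A positive operator.** Put $\alpha=p^{-3/4}/2$ and $\gamma=\sin\alpha$, and define

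$$A=\begin{pmatrix}1&\gamma\\\gamma&1\end{pmatrix},\qquad R=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad L_{\pm1}=A\pm\gamma R.$$

Index rows and columns by $\{0,1\}$, and let $L_\chi=\bigotimes_{e\in\mathcal X}L_{\chi_e}$. Its diagonal entries equal one, and its $(G',G)$ entry vanishes unless $G\to_\chi G'$. The indicator vector $f$ of $\mathcal G$ therefore satisfies

$$f^\top L_\chi f=|\mathcal G|.\tag{4}$$

We have $R^2=-I$ and $A^{1/2}RA^{1/2}=\sqrt{\det A}\,R=(\cos\alpha)R$. Hence

$$L_{\pm1}=(\cos\alpha)^{-1}A^{1/2}e^{\pm\alpha R}A^{1/2}.$$

The matrices $\bigotimes_e e^{\alpha\chi_eR}$ share an orthonormal complex eigenbasis indexed by $\sigma\in\{\pm1\}^{\mathcal X}$, with eigenvalues $e^{\mathrm i\alpha\langle\sigma,\chi\rangle}$. Their average over uniform $y,z$ has eigenvalues

$$Z(\sigma)=\mathbb E_y\prod_{v\in V_2}\cos X_v,\qquad X_v=\alpha\sum_{u\in V_1}\sigma_{uv}y_u.$$

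By Hoeffding's inequality, some $|X_v|$ exceeds one with probability at most $\delta=2pe^{-2\sqrt p}$. Also $\cos t\ge e^{-t^2}$ for $|t|\le1$, and $\mathbb E\sum_vX_v^2=\alpha^2p^2=\sqrt p/4$. For large $p$, Jensen's inequality gives

$$Z(\sigma)\ge\mathbb E\,e^{-\sum_vX_v^2}-2\delta\ge e^{-\sqrt p/4}-2\delta\ge\tfrac12e^{-\sqrt p/4}=:\zeta.$$

Thus $\mathbb EL_\chi\succeq\zeta A^{\otimes N}$.

**Counting.** The matrix $A^{\otimes N}$ is positive definite, and the all-ones vector is an eigenvector with eigenvalue $(1+\gamma)^N$. By (4),

$$|\mathcal G|\ge\zeta f^\top A^{\otimes N}f\ge\zeta(1+\gamma)^N\frac{|\mathcal G|^2}{2^N}.$$

Combining this with (3), and using $\gamma\ge\alpha/2$, we obtain

$$m\ge N\log_2(1+\gamma)-O(\sqrt p)=\Omega(p^{5/4}).\qquad∎$$

## B Proofs for the examples

### B.1 Proof of Proposition 1

Put $\ell=5\ln n$, so that $k\tau\ell^2=1/256$. We use Bernstein's inequality in the following form. A sum of independent centered variables, each bounded by $b$ in absolute value and with total variance at most $s^2$, exceeds $\sqrt{2s^2\ell}+b\ell$ with probability at most $e^{-\ell}$.

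Fix $a$ as in Definition 2, and write $a_v=(a_{uv})_{u\in V_1}$. For $v\in V_2$ and $j\in[k]$, define

$$W_{vj}=\sum_{u\in V_1}a_{uv}\big(\mathbf 1\{c_u=j\}-1/k\big),\qquad Y_v=-kW_{v,c_v}.$$

Then $\langle a,\chi\rangle=\sum_vY_v$.

First reveal the colors of $V_1$. By Bernstein's inequality and a union bound, except with probability $n^2e^{-\ell}$,

$$k|W_{vj}|\le b_v+b\quad\text{for all }v,j,\qquad\text{where } b_v=\sqrt{2k\ell}\,\|a_v\|_2,\quad b=k\tau\ell.$$

Moreover, $\mathbb E\|W\|_{\mathrm F}^2\le\tau$. Changing $c_u$ changes $\|W\|_{\mathrm F}$ by at most $(2\sum_va_{uv}^2)^{1/2}$. By McDiarmid's inequality, except with probability $e^{-\ell}$,

$$\|W\|_{\mathrm F}^2\le\tau(1+\sqrt\ell)^2\le4\tau\ell.$$

Fix colors of $V_1$ satisfying both bounds. The $Y_v$ are now independent. They are centered because $\sum_jW_{vj}=0$, and their total variance is $k\|W\|_{\mathrm F}^2\le4k\tau\ell$. Split them into two groups.

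- If $b_v\ge b$, then $|Y_v|\le2b_v$, and $\sum_v(2b_v)^2\le8k\tau\ell$. By Hoeffding's inequality, these terms sum to more than $4\sqrt{k\tau\ell^2}=1/4$ with probability at most $e^{-\ell}$.
- If $b_v<b$, then $|Y_v|\le2b$. By Bernstein's inequality, these terms sum to more than $\sqrt{8k\tau\ell^2}+2k\tau\ell^2$, which is less than $1/4$, with probability at most $e^{-\ell}$.

Since $n\ge4$ and $N\le n^2/4$, we conclude that

$$\mathbb P\big(\langle a,\chi\rangle>1/2\big)\le(n^2+3)n^{-5}\le\frac1{10N}.\qquad∎$$

### B.2 Proof of Proposition 2

The function $\langle a,\chi\rangle$ is a multilinear polynomial of degree $r$ in uniform signs, with $L^2$ norm $\|a\|_2$. The hypercontractive inequality [20, Theorem 9.21] bounds its $L^q$ norm by $(q-1)^{r/2}\|a\|_2$ for every $q\ge2$.

Take $q=\lceil\log_2(10N)\rceil$. If $\|a\|_2^2\le1/(16q^r)$, the $L^q$ norm is at most $1/4$. Markov's inequality then gives

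$$\mathbb P\big(\langle a,\chi\rangle>1/2\big)\le2^{-q}\le\frac1{10N}.\qquad∎$$
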